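\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Non-central sections without symmetry]{Non-central sections of non-symmetric isotropic convex bodies in higher codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subseteq\R^d$ be an isotropic convex body, not necessarily symmetric, and let $F$ be an affine subspace of codimension $k$ at distance $tL_K$ from the origin. For $t\in[0,1]$ we find the best lower bound on $L_K^k\vol_{d-k}(K\cap F)$ that does not depend on $d$, provided that $k=1$, or $k$ is at least a universal constant $k_0$, or $t\le 1/(3\sqrt k)$. It comes from exponential densities on solid quadrics of revolution, and for $k\ge k_0$ the Lorentz cone is extremal exactly when $t\ge2/\sqrt k$. From the recently announced simplex inequality for isotropic constants we also deduce that, for all $d$, $k$ and $t\le1$, the same quantity is largest for the regular simplex.
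\end{abstract}

\maketitle

\section{Introduction}

Volumes of sections of a convex body are closely tied to its second moments. This link underlies Bourgain's slicing problem \cite{B86}, now a theorem of Klartag and Lehec \cite{KL25}. The general theory is presented in \cite{BGVV14}, and extremal sections of classical bodies are surveyed in \cite{NT23}.

A convex body $K\subseteq\R^d$ is \emph{isotropic} if it has volume $1$, barycenter $0$ and covariance matrix $L_K^2I$. We never assume that $K=-K$. Central sections of symmetric isotropic bodies were estimated by Hensley \cite{H80} and Ball \cite{B88}, and Fradelizi \cite{F99} found the sharp bounds for central hyperplane sections of arbitrary ones. Away from the origin, Melbourne, Tkocz and Wyczesany \cite{MTW26} obtained the optimal lower bound for hyperplanes at distance $\sqrt3L_K$. Jakimiuk, Murawski and Nayar \cite{JMN26} then treated every distance in $[0,\sqrt3L_K]$, and showed that the extremal section functions are truncated two-sided exponentials. These two papers concern symmetric bodies and codimension one, and rest on localization on the line. Here we drop both restrictions.

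The role of the truncated exponentials is taken over by the following family. Let
\[
C_s=\{(x,y)\in[0,\infty)\times\R^{k-1}:\ |y|^2\le x+sx^2\},\qquad s\in\R,
\]
and $C_\infty=\{(x,y):|y|\le x\}$. For $k\ge2$ the set $C_s$ is an ellipsoid if $s<0$, a paraboloid if $s=0$ and a solid sheet of a hyperboloid if $s>0$. Up to scaling of $y$, it tends to the Lorentz cone $C_\infty$ as $s\to\infty$. Let $f_s$ be the probability density proportional to $e^{-x}$ on $C_s$, let $\Sigma_s$ be its covariance matrix, and let $\mu_s$ and $\sigma_s^2$ be the mean and variance of its first coordinate. For $t\in[0,1]$ put
\[
\Psi_k(s,t)=\sqrt{\det\Sigma_s}\,f_s(\mu_s+t\sigma_s,0).
\]
Writing $\omega_k$ for the volume of the unit ball in $\R^k$, we have
\[
\Psi_k(\infty,t)=c_ke^{-t\sqrt k},\qquad c_k=\frac{k^{k/2}e^{-k}}{\omega_{k-1}(k-1)!}\sim\sqrt{\pi k}\,(2\pi e)^{-k/2}.
\]

\begin{theorem}\label{thm:slice}
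There is a universal constant $k_0$ with the following property. Let $K\subseteq\R^d$ be an isotropic convex body, let $1\le k<d$, and let $F$ be an affine subspace of codimension $k$ at distance $tL_K$ from the origin.
\begin{enumerate}[(a)]
\item If $t\in[0,1]$ and
\begin{equation}\label{eq:low}
k=1\quad\text{or}\quad k\ge k_0\quad\text{or}\quad t\le\frac1{3\sqrt k},
\end{equation}
then
\[
\vol_{d-k}(K\cap F)\ge L_K^{-k}\inf_{s\in\R}\Psi_k(s,t).
\]
\item If $k\ge k_0$ and $t\in[2/\sqrt k,1]$, then
\[
\vol_{d-k}(K\cap F)\ge L_K^{-k}c_ke^{-t\sqrt k}.
\]
\item If
\begin{equation}\label{eq:up}
t\le1\quad\text{or}\quad 3(1+t^2)\log(k+1)\le k+2,
\end{equation}
then $\vol_{d-k}(K\cap F)\le L_K^{-k}M_{d,k}(t)$, where
\[
M_{d,k}(t)=\frac{d!}{(d-k)!\,\big((d+1)(d+2)\big)^{k/2}}\Big(k+1-\frac{d-k}{d+2}\,t^2\Big)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $k$ and $t$, points (a) and (b) are asymptotically sharp as $d\to\infty$, and for $t>1$ there is no positive lower bound independent of $d$. Point (c) is attained by the regular simplex for every $d$. See Section~\ref{sec:sharp}.

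We have not computed $k_0$. When $2\le k<k_0$ and $t>1/(3\sqrt k)$ we do not know whether (a) holds, and we prove only the weaker bound of Lemma~\ref{lem:rough}.

Points (a) and (b) use published results only. Point (c) uses the inequality $L_B\le L_{\Delta_k}$ between the isotropic constants of a convex body $B\subseteq\R^k$ and of a simplex, which is Theorem~1.1 of the preprint \cite{O26}. It is trivial for $k=1$ and proved in \cite{CCG99} for $k=2$. Without it, our argument gives (c) with the extra factor $\sup_B(L_B/L_{\Delta_k})^k$.
\end{remark}

Let $\mc F_k$ be the class of upper semicontinuous log-concave probability densities on $\R^k$ with mean zero and identity covariance, and let
\[
m_k(t)=\inf\{f(z):\ f\in\mc F_k,\ |z|=t\}.
\]
For a linear subspace $E$ of codimension $k$, the section function
\[
f(z)=L_K^k\vol_{d-k}\big(K\cap(E+L_Kz)\big),\qquad z\in E^\perp,
\]
belongs to $\mc F_k$, and $f^{1/(d-k)}$ is concave on its support by the Brunn--Minkowski inequality. So Theorem~\ref{thm:slice} follows from the next statement.

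\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(a)]
\item If $t\in[0,1]$ and \eqref{eq:low} holds, then $m_k(t)=\inf_{s\in\R}\Psi_k(s,t)$.
\item For $k\ge k_0$ and $t\in[0,1]$ we have $m_k(t)=c_ke^{-t\sqrt k}$ if and only if $t\ge2/\sqrt k$.
\item Let $d>k$ and let $f\in\mc F_k$ be such that $f^{1/(d-k)}$ is concave on its support. If $t=|z|$ satisfies \eqref{eq:up}, then $f(z)\le M_{d,k}(t)$.
\end{enumerate}
\end{theorem}

Non-sharp pointwise bounds on $\mc F_k$ appear in \cite{LV07,KS16}. On the line, the exact upper envelope of $\mc F_1$ was found in \cite{FGKS21}, and exact bounds for distribution functions in \cite{P26}. For $k=1$ and $t=0$, point (c) is Fradelizi's upper bound \cite{F99}. Hyperplane sections of the regular simplex through all but two vertices were shown to be maximal, among its sections at a given small distance, in \cite{W96,D17,BP26}.

Section~\ref{sec:sharp} describes the extremal bodies. In Section~\ref{sec:reduction} we replace $f$ by a density of revolution lying below an exponential function. The three points of Theorem~\ref{thm:main} are then proved in order, one per section.

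\section{Equality cases}\label{sec:sharp}

Let $K$ be any convex body and let $p$ be the density of the image of the uniform measure on $K$ under an affine map onto $\R^k$. Suppose that $p$ has mean $a$ and covariance $\Sigma$. Once $K$ is put in isotropic position, the fibre over $z$ becomes a subspace $F$ with
\[
t=|\Sigma^{-1/2}(z-a)|,\qquad L_K^k\vol_{d-k}(K\cap F)=\sqrt{\det\Sigma}\,p(z).
\]

For the lower bounds we follow the pattern of \cite{MTW26,JMN26} and take
\[
K_N=\{(x,y,w)\in C_s\times\R^N:\ |w|\le1-x/N\}.
\]
The marginal in $(x,y)$ is proportional to $(1-x/N)_+^N$ on $C_s$. By dominated convergence its normalization, mean and covariance tend to those of $f_s$. Since $(1-x/N)_+^N\le e^{-x}$, the normalized volume of the fibre lying $t$ standard deviations to the right of the mean has upper limit at most $\Psi_k(s,t)$. For $s=\infty$ the body $K_N$ is the join of two Euclidean balls. The isotropic simplex has inradius $L_K\sqrt{(d+2)/d}$, so for $t>1$ and large $d$ the section can be empty.

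For the upper bound let $K$ be the regular simplex, let $\Delta$ be a $k$-dimensional face, and let $q$ be a point in the relative interior of $\Delta$. Let $F$ be the affine hull of $q$ and the $d-k$ vertices outside $\Delta$. Project along $F$ onto the subspace parallel to $\Delta$, sending $F$ to the origin. The resulting density is proportional to $(1-\|z\|_B)_+^{d-k}$, where $\|\cdot\|_B$ is the gauge of the simplex $B=\Delta-q$. For such a density the argument of Section~\ref{sec:c} gives equality. As $q$ moves from the centroid of $\Delta$ towards a vertex, $t^2$ runs from $0$ to $k(d+2)/(d-k+1)>k$. This covers every $t$ in \eqref{eq:up}.

\section{Reduction scheme}\label{sec:reduction}

Let $\Gamma_\alpha$ be a Gamma variable with shape $\alpha$ and scale $1$, and let $\mc E,\mc E'$ be independent standard exponentials. We write $\xi\cx\xi'$ if $\E\varphi(\xi)\le\E\varphi(\xi')$ for all convex $\varphi$. By the classical crossing criterion, this holds if the means agree and the set where the density of $\xi$ exceeds that of $\xi'$ is an interval. The first part of the following lemma is well known, compare \cite{B73}.

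\begin{lemma}\label{lem:cx}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\alpha\ge1$ and let $R\ge0$ have density $r^{\alpha-1}h(r)$ with $h$ log-concave. Then $R\cx(\E R/\alpha)\Gamma_\alpha$. In particular $\var R\le(\E R)^2/\alpha$.
\item Let $U$ have a log-concave density bounded by $e^{-u}$. Then $\delta=1-\E U\ge0$. If $b\ge0$ solves $b-\log(1+b)=\delta$, then
\[
U\cx U_b:=\mc E-b\mc E'+\log(1+b).
\]
In particular $\var U\le1+b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) the ratio of the two densities is log-concave, so the criterion applies. In (ii) the variable $U$ is stochastically smaller than $\mc E$. Hence $\delta\ge0$, and $\delta=0$ only if $U$ has the law of $\mc E$. For $b>0$ we have $\E U_b=\E U$, and the density of $U_b$ equals $e^{-u}$ to the right of $\log(1+b)$ and is log-affine to the left. The criterion applies again.
\end{proof}

By (i) with $\alpha=1$, a half-space containing the support of $f\in\mc F_k$ has its boundary at distance at least $1$ from the origin. Thus \emph{the support of $f$ contains the unit ball}. In particular $(\mu_s+t\sigma_s,0)\in C_s$ for $t\le1$.

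Put $n=k-1$. Let $\mc A$ be the class of log-concave probability densities $g(x,y)$ on $\R\times\R^n$ that depend only on $x$ and $|y|$ and satisfy $A(g):=\sup e^xg(x,y)<\infty$. Such a $g$ is nonincreasing in $|y|$. If $(X,Y)$ has density $g$, we set $\sigma(g)^2=\var X$ and
\[
I(g)=\log A(g)-\E X+\frac n2\log\frac{\E|Y|^2}n,\qquad J_t(g)=I(g)+\log\sigma(g)-t\sigma(g).
\]
For $k=1$ the term containing $Y$ is omitted. Both functionals are invariant under translations in $x$ and dilations in $y$, and
\[
J_t(f_s)=\log\Psi_k(s,t).
\]

\begin{lemma}\label{lem:reduction}
Let $f=e^{-V}\in\mc F_k$ and $|z|=t<1$, and let $v\ne0$ be a subgradient of $V$ at $z$. Then there is $g\in\mc A$ with $\sigma(g)=|v|$ and $J_t(g)\le\log f(z)$.
\end{lemma}

\begin{proof}
Rotate so that $v=|v|e_1$, and let $Z$ have density $f$. By the subgradient inequality, the density of $(X,Y)=(|v|Z_1,Z_2,\dots,Z_k)$ is at most $|v|^{-1}f(z)e^{t|v|}e^{-x}$. Let $g$ be its symmetric decreasing rearrangement in $y$, taken for each fixed $x$. This is a Schwarz symmetrization of the epigraph of the potential, so $g$ is log-concave. The pointwise bound and the law of $X$ are preserved, and $\E|Y|^2=n$ does not increase.
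\end{proof}

We also need a rough bound, valid for every $k$.

\begin{lemma}\label{lem:rough}
If $f\in\mc F_k$ and $|z|\le1$, then $f(z)\ge(2\pi e)^{-k/2}e^{-1-|z|\sqrt{k+1}}$.
\end{lemma}

\begin{proof}
Let $Z$ have density $f=e^{-V}$ and let $T=V(Z)+\mc E$, with $\mc E$ independent of $Z$. The vector $(Z,T)$ is log-concave and its support is the epigraph of $V$. The Gaussian maximizes entropy, so $\E T\le\frac k2\log(2\pi e)+1$. The varentropy inequality $\var V(Z)\le k$ (see \cite[Theorem~2.3]{FMW16}) gives $\var T\le k+1$.

When $(Z,T)$ is made isotropic, the point $(z,\E T+\cov(\langle z,Z\rangle,T))$ is mapped to a point of norm $|z|$. Hence it lies in the epigraph, and $V(z)\le\E T+|z|\sqrt{k+1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(\emph{a})}

The number $\sigma_s$ depends continuously on $s$. It tends to $0$ as $s\to-\infty$, equals $\sqrt{(k+1)/2}$ at $s=0$ and tends to $\sqrt k$ as $s\to\infty$. We compare $g\in\mc A$ with a density $f_s$ chosen according to $\sigma(g)$.

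Suppose that $I(g)<I(f_s)$. After a translation and a dilation, $g$ and $f_s$ have the same $\E X$ and $\E|Y|^2$. If moreover $\sigma(g)=\sigma_s$, we obtain
\begin{equation}\label{eq:match}
A(g)<A(f_s)\quad\text{and}\quad\int Q\,(g-f_s)=0\quad\text{for all }Q\in\operatorname{span}\{1,x,x^2,|y|^2\}.
\end{equation}
Without the assumption on $\sigma(g)$, this still holds for those $Q$ that have no $x^2$ term. The first lemma is a variant of the classical proof that the ball minimizes the isotropic constant.

\begin{lemma}\label{lem:ell}
For every $g\in\mc A$ we have $I(g)\ge I(f_0)$. If $s<0$ and $\sigma(g)=\sigma_s$, then $I(g)\ge I(f_s)$.
\end{lemma}

\begin{proof}
Otherwise we apply \eqref{eq:match} to $Q=|y|^2-x-sx^2$. Since $s\le0$, we have $C_s=\{Q\le0\}$. Now $g<f_s$ on $C_s$ and $g\ge0=f_s$ elsewhere, so $\int Q(g-f_s)>0$. This is a contradiction.
\end{proof}

For $s>0$ the set $\{Q\le0\}$ has a second sheet, and log-concavity has to be used to control the mass that $g$ puts there.

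\begin{lemma}\label{lem:hyp}
Let $k$ be sufficiently large, let $s>0$, and let $g\in\mc A$ satisfy $\sigma(g)=\sigma_s\le\sqrt k$. Then $I(g)\ge I(f_s)$.
\end{lemma}

\begin{proof}
Suppose not, so that \eqref{eq:match} holds. Translate and dilate both densities so that $C_s$ becomes $\{x\ge0,\ |y|^2\le x^2-c^2\}$ with $c>0$. Write the density of $X$ under $g$ as
\[
p(x)=A(f_s)\,\omega_n\,\rho(x)^ne^{-x}.
\]
The corresponding radius for $f_s$ is $\rho_*(x)=\sqrt{x^2-c^2}$ for $x\ge c$, and $\rho_*(x)=0$ otherwise. Since $A(g)<A(f_s)$, comparison with the uniform density on a ball gives $\int|y|^2g(x,y)\dd y>\frac n{n+2}\rho(x)^2p(x)$ wherever $p>0$. Thus \eqref{eq:match} with $Q=|y|^2+c^2-x^2$ yields
\begin{equation}\label{eq:neg}
\int_\R\big(\Phi_x(\rho(x))-\Phi_x(\rho_*(x))\big)e^{-x}\dd x<0,\qquad \Phi_x(r)=\frac n{n+2}r^{n+2}+(c^2-x^2)r^n.
\end{equation}
For $x\ge0$ the function $\Phi_x$ is minimal at $\rho_*(x)$, so the integrand is nonnegative there. Hence $\mathbb P(X<0)>0$. As $\E X>0$, we also have $p(0)>0$. Put
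\[
b=\mathbb P(X<0)/p(0),\qquad\eta=\rho(0).
\]
The ratio $\mathbb P(X<x)/p(x)$ is nondecreasing by log-concavity, and Jensen's inequality gives $p(\E X)\ge e^{\E\log p(X)}\ge(2\pi e\sigma_s^2)^{-1/2}$. Therefore $b\le5\sqrt k$.

The functions $p(x)/p(0)$ and $e^{x/b}$ have the same integral over $(-\infty,0)$, and the logarithm of their ratio is concave and vanishes at $0$. So this logarithm is nonnegative on some interval $[x_1,0]$ with $x_1<0$, and nonpositive elsewhere. It follows that $p(x)\le p(0)e^{x/b}$ for $x\ge0$. It also follows that, given $X<0$, the variable $|X|$ is stochastically smaller than $b\mc E$. Write $\E_-$ for expectation given $X<0$. Then $\E_-|X|\le b$ and $\E_-X^2\le2b^2$.

A positive variable with mean at most $b$ has entropy at most $1+\log b$, which here says that $\E_-\log(p(X)/p(0))\ge-1$. Hence $\E_-\log(\rho(X)/\eta)\ge-(1+b)/n$, and $\E_-\rho(X)^2\ge\eta^2e^{-2(1+b)/n}$ by Jensen's inequality. For large $k$ we get
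\begin{align*}
\int_{-\infty}^0\Phi_x(\rho(x))e^{-x}\dd x&=b\eta^n\,\E_-\Big[\frac n{n+2}\rho(X)^2+c^2-X^2\Big]\\
&\ge b\eta^n\Big(\frac{\eta^2}2+c^2-2b^2\Big).
\end{align*}
By \eqref{eq:neg} this is negative. So $\eta<2b$ and $c<2b$, and the negative half-line contributes at least $-2b^3(2b)^n$ to \eqref{eq:neg}.

For $x\in[7b,8b]$ and large $k$ we have $\rho(x)\le\eta e^{8(1+b)/n}\le3b$, whereas $\rho_*(x)\ge6b$. On this interval
\[
\Phi_x(\rho)-\Phi_x(\rho_*)\ge\Big(\frac2{n+2}-2^{-n}\Big)\rho_*^{n+2}\ge\frac{(6b)^{n+2}}{n+2}.
\]
Its contribution to \eqref{eq:neg} is therefore at least $2b^3(2b)^n\cdot18\cdot3^ne^{-8b}/(n+2)$. Since $b\le5\sqrt k$, this exceeds $2b^3(2b)^n$ for large $k$, contrary to \eqref{eq:neg}.
\end{proof}

It remains to treat $\sigma(g)\ge\sqrt k$, where the family offers no larger variance to match. This is the main step.

\begin{lemma}\label{lem:cone}
Let $k=1$ or let $k$ be sufficiently large. If $g\in\mc A$, $\sigma(g)\ge\sqrt k$ and $t\le1$, then $J_t(g)\ge J_t(f_\infty)$.
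\end{lemma}

\begin{proof}
Write $\sigma=\sigma(g)$. For $k=1$ we translate so that $A(g)=1$ and apply Lemma~\ref{lem:cx}(ii) to $U=X$. Then $1\le\sigma\le1+b$, and so
\[
J_t(g)-J_t(f_\infty)\ge\delta-(\sigma-1-\log\sigma)\ge0.
\]

Now let $k$ be large. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $g$. Put $R=|Y|$ and $U=X-R$. Dilate so that $\E R=n$, and then translate so that $A(g)=A(f_\infty)=1/(\omega_nn!)$. The density of $(U,R)$ is
\[
\pi(u,r)=n\omega_nr^{n-1}g(u+r,re_1)\le e^{-u}\,\frac{r^{n-1}e^{-r}}{(n-1)!},\qquad u\in\R,\ r>0,
\]
and $\pi(u,r)/r^{n-1}$ is log-concave. Let $\pi_0$ be the right-hand side restricted to $u>0$, and let $\E_0$ denote expectation under $\pi_0$. This is the law of $(U,R)$ for $f_\infty$. Under it, $U$ and $R$ are independent and distributed as $\mc E$ and $\Gamma_n$.

By Pr\'ekopa's theorem, Lemma~\ref{lem:cx} applies to $U$ and $R$. Let $\delta$ and $b$ be as in that lemma, and let $\e=n-\var R\in[0,n]$. Then
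\begin{equation}\label{eq:var}
\sigma^2\le k+b^2-\e+2\cov(U,R)
\end{equation}
and
\[
J_t(g)-J_t(f_\infty)=\delta+\frac n2\log\Big(1-\frac\e{nk}\Big)+\log\frac\sigma{\sqrt k}-t(\sigma-\sqrt k).
\]
The second term is at least $-\e/(2n)$, so it suffices to prove that
\begin{equation}\label{eq:goal}
\sigma-\sqrt k-\log\frac\sigma{\sqrt k}+\frac\e{2n}\le\delta.
\end{equation}

\emph{Case 1: $b\ge k^{1/5}$.} The covariance of two variables is at most that of their increasing coupling, and the latter is monotone in each variable for the convex order. Hence $\cov(U,R)$ is at most the covariance of the increasing coupling of $U_b$ and $\Gamma_n$. After standardization, the quantile functions of $U_b$ and $\Gamma_n$ converge in $L^2(0,1)$ to those of $1-\mc E$ and of a standard Gaussian. These two limits are different. So there is a universal $\theta\in(0,1)$ such that $\cov(U,R)\le\theta b\sqrt k$ for large $k$.

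By \eqref{eq:var}, we have $\sigma^2\le(\sqrt k+b)^2-2(1-\theta)b\sqrt k$, and thus
\[
\sigma\le\sqrt k+b-(1-\theta)D,\qquad D=\frac{b\sqrt k}{b+\sqrt k}.
\]
The function $x-\log x$ has derivative at least $\frac12$ on $[2,\infty)$. Therefore the left side of \eqref{eq:goal} is at most
\[
b-\log\Big(1+\frac b{\sqrt k}\Big)-\frac{1-\theta}2D+\frac12\le\delta+\log(1+D)-\frac{1-\theta}2D+\frac12.
\]
Since $D\ge k^{1/5}/2$, this is at most $\delta$ for large $k$.

\emph{Case 2: $b<k^{1/5}$.} Here $\delta$ may be arbitrarily small, and we need a bound on $\cov(U,R)$ that is linear in $\delta$ and $\e$. Put
\[
\ell=k^{1/4},\qquad\hat U=\min(U,\ell),\qquad W=\frac{R-n}{\sqrt n},\qquad G=\frac{\Gamma_n-n}{\sqrt n},\qquad\kappa=\E\hat UW.
\]
Let $\alpha=\E G_+^2=\frac12+o(1)$. We first show that
\begin{equation}\label{eq:kappa}
\kappa\le0.7\,\delta+2\ell\e/n.
\end{equation}
We may assume that $\kappa\ge0$. The weight $H=\ell-\hat U=(\ell-U)_+$ is log-concave and $\E H\ge\ell-1$. Under the probability measure with density $H/\E H$, the variable $W$ has mean $-\lambda$, where $\lambda=\kappa/\E H$. As $\kappa\le\sqrt{\var U}\le1+b$, we have $\lambda=o(1)$.

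Lemma~\ref{lem:cx}(i) applies to $R$ under this measure too, and gives $W\cx G-\lambda(1+G/\sqrt n)$. We use the inequality $(x+h)_+^2\le x_+^2+2x_+h+h^2$ and the limit $2\E G_+\to\sqrt{2/\pi}>\frac34$. For large $k$ they give
\[
\E HW_+^2\le\Big(\alpha-\frac34\lambda\Big)\E H=\alpha(\ell-\E\hat U)-\frac34\kappa.
\]
Next we bound $\E HW_+^2=\ell\,\E W_+^2-\E\hat UW_+^2$ from below. Under the original measure $W\cx G$, so
\[
\E W_+^2=1-\frac\e n-\E W_-^2\ge\alpha-\frac\e n.
\]
Since $\pi\le\pi_0$ on $\{u>0\}$ and $\hat U\le0$ elsewhere, we also have $\E\hat UW_+^2\le\alpha\,\E_0\hat U$. Combining the three estimates,
\[
\frac34\kappa\le\alpha(\E_0\hat U-\E\hat U)+\frac{\ell\e}n.
\]
Finally, $\E(U-\ell)_+\le\E_0(U-\ell)_+$ shows that $\E_0\hat U-\E\hat U\le\delta$. This proves \eqref{eq:kappa}.

We turn to the part of $U$ above $\ell$. Let $\nu$ be the measure with density $\pi_0-\pi\ge0$ on $\{u>0\}$, and note that $\int u\dd\nu=1-\E U_+\le\delta$. By independence under $\pi_0$,
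\[
\E(U-\ell)_+(R-n)=\int(u-\ell)_+(n-r)\dd\nu\le\int\varphi\dd\nu,\qquad\varphi=(u-\ell)_+(n-r)_+.
\]
Fix a line $u+r=x$. Along it $\varphi/u$ is nondecreasing in $u$. The function $1-\pi/\pi_0$ is nonincreasing in $u$, because $g$ is nonincreasing in $|y|$. Chebyshev's integral inequality on each line, with the weight $u\pi_0$, gives
\[
\int\varphi\dd\nu\le\delta\,\sup_{x>0}\frac{\E_0[\varphi\mid X=x]}{\E_0[U\mid X=x]}.
\]
Under $\pi_0$, given $X=x$, the distribution function of $R$ is $(r/x)^n$ and the mean of $U$ is $x/k$. For $x\le2k$ the ratio is thus at most $n(1-\ell/x)_+^k\le ne^{-\ell/2}$. For $x\ge2k$ it is at most $nk(n/x)^n\le nk2^{-n}$. So the supremum is $o(1)$, and together with \eqref{eq:kappa} we obtain
\[
\cov(U,R)\le\big(0.7\sqrt k+o(1)\big)\delta+o(1)\e.
\]
Moreover $\delta=\int_0^b\frac x{1+x}\dd x$ implies $b^2\le2(1+b)\delta=o(\sqrt k)\delta$. Now \eqref{eq:var} gives $\sigma^2-k\le\frac32\sqrt k\,\delta-\frac\e2$ for large $k$, whence
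\[
\sigma-\sqrt k\le\frac{\sigma^2-k}{2\sqrt k}\le\frac34\delta-\frac\e{4\sqrt k}\le\delta-\frac\e{2n}.
\]
As $\sigma\ge\sqrt k$, inequality \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\Psi(t)=\inf_{s\in\R}\Psi_k(s,t)$. The isotropic images of the $f_s$ show that $m_k(t)\le\Psi(t)$. Letting $s\to\pm\infty$, we see that $\Psi(t)\le\Psi_k(\infty,t)$ and $\Psi(t)\le\beta_k$. Here $\beta_k=\omega_k^{-1}(k+2)^{-k/2}$ is the height of the isotropic uniform density on a ball.

Let $f=e^{-V}\in\mc F_k$ and $|z|=t$. We have to show that $f(z)\ge\Psi(t)$. Since $f$ is upper semicontinuous and $\Psi$ is nonincreasing, we may assume that $t<1$. We may also assume that $f(z)<\beta_k$. As $\max f\ge\beta_k$, the function $V$ then has a subgradient $v\ne0$ at $z$. Take $g$ from Lemma~\ref{lem:reduction}.

Suppose first that $k=1$ or $k\ge k_0$, where $k_0$ is so large that Lemmas~\ref{lem:hyp} and~\ref{lem:cone} apply. If $\sigma(g)\le\sigma_0$, then $\sigma(g)=\sigma_s$ for some $s\le0$ and we use Lemma~\ref{lem:ell}. If $\sigma_0<\sigma(g)<\sqrt k$, then $\sigma(g)=\sigma_s$ for some $s>0$ and we use Lemma~\ref{lem:hyp}. Otherwise we use Lemma~\ref{lem:cone}. In every case $\log f(z)\ge J_t(g)\ge\log\Psi(t)$.

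Now let $k\ge2$ and $t\le1/(3\sqrt k)$. Stirling's formula gives $\beta_k(2\pi e)^{k/2}\le\sqrt{1+k/2}$. By Lemma~\ref{lem:rough} at the point $z'=z+(1-t)v/|v|$,
\[
(1-t)|v|\le V(z')-V(z)\le1+\sqrt{k+1}+\tfrac12\log(1+k/2)\le3\sqrt k-1.
\]
Hence $\sigma(g)=|v|\le3\sqrt k$ and $t\sigma(g)\le1$. If $\sigma(g)\le\sigma_0$, we finish as before. If not, we use that $\log x-tx$ increases on $[\sigma_0,\sigma(g)]$. Together with $I(g)\ge I(f_0)$, this gives $J_t(g)\ge J_t(f_0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(\emph{b})}

By point (a), it is enough to decide when $s\mapsto J_t(f_s)$ has its infimum at $s=\infty$. Let $k\ge2$, $s\ne0$ and $c=1/(2|s|)$. After a translation and a dilation, $C_s$ becomes $\{|y|^2\le c^2-x^2\}$ if $s<0$, and $\{x\ge0,\ |y|^2\le x^2-c^2\}$ if $s>0$. In these coordinates let $Z$ be the integral of $e^{-x}$ over the set, and let $a=\E X$ and $\sigma^2=\var X$. Primes denote derivatives in $c$.

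The substitution $x\mapsto cx$ and one integration by parts give, in both cases,
\[
\frac{cZ'}Z=k-a,\qquad ca'=a-\sigma^2,\qquad\sigma^2+a^2-c^2=(k+1)a,\qquad\E|Y|^2=n|a|.
\]
Put $S=c(\sigma^2)'$ and $P=c(a+\sigma^2)'$. These identities yield
\begin{align*}
S&=2a\sigma^2-(k+1)a-n\sigma^2,& cS'&=(2a-n)S+(2\sigma^2-k-1)(a-\sigma^2),\\
P&=2a\sigma^2-k(a+\sigma^2),& cP'&=(2a-k)P-2(a-\sigma^2)^2.
\end{align*}
Since $I=-\log Z-a+\frac n2\log|a|$, they also yield $cI'=S/(2a)$. Consequently
\begin{equation}\label{eq:ode}
J_t'=(\tau-t)\sigma',\qquad\text{where}\quad\tau=\frac1\sigma+\frac\sigma a=\frac{2\sigma}k-\frac P{ka\sigma}.
\end{equation}
We claim that $aP\ge0$ and $aS\le0$.

Let $s<0$. Then $a<0$, and $P,S\to0$ as $c\to0$. In the original coordinates the density of $X$ is proportional to $x^{n/2}e^{-x}(1+sx)_+^{n/2}$. Its mean is at most $(k+1)/2$, so $2\sigma^2\le k+1$ by Lemma~\ref{lem:cx}(i). Therefore $P'<0$ wherever $P>0$, and $S'>0$ wherever $S<0$. Following $P$ and $S$ back to $c=0$, we see that $P\le0\le S$.

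Let $s>0$. The ratio of the densities of $X$ for two values of $c$ is monotone, so $a'\ge0$. Thus $a\ge\sigma^2$ and $a\ge k$. If $P<0$ at some point, then $P$ stays negative afterwards, which is impossible because $a+\sigma^2\ge c\to\infty$. Wherever $S>0$ we have $2\sigma^2>k+1$ and hence $S'>0$. So if $S>0$ at some point, then from there on $\sigma^2$ increases and exceeds $(k+1)/2$. This contradicts $\sigma^2\to(k+1)/2$ as $c\to\infty$, and the claim is proved.

It follows that $\sigma_s$ is nondecreasing in $s$ and that $\tau\le2\sigma/k\le2/\sqrt k$. If $t\ge2/\sqrt k$, then \eqref{eq:ode} shows that $J_t(f_s)$ is nonincreasing in $s$, so the infimum is $J_t(f_\infty)$.

As $s\to\infty$ we have $a\to k$ and $\sigma\to\sqrt k$, so $\tau\to2/\sqrt k$. The function $\sigma_s$ is analytic and nonconstant on $(0,\infty)$, hence strictly increasing. Thus for $t<2/\sqrt k$ we get $J_t(f_s)<J_t(f_\infty)$ for all large $s$.\qed

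\section{Proof of Theorem \ref{thm:main}(\emph{c})}\label{sec:c}

As in \cite{B88}, we pass from the density to a convex body in $\R^k$. The new point is to follow the position of the barycenter. Put $N=d-k$. By continuity along the segment $[0,z]$, we may assume that $z$ is an interior point of the support. Translate $z$ to the origin, so that $f$ has identity covariance and mean $m$ with $|m|=t$.

Ball's theorem (\cite{B88}, see also \cite[Section~2.5]{BGVV14}) states that $\zeta\mapsto(\int_0^\infty r^{p-1}f(r\zeta)\dd r)^{-1/p}$ is convex for $p\ge1$ if $f$ is log-concave and $f(0)>0$. Taking $p=k+1$, we obtain a convex body $B$, with the origin in its interior, such that $f_B=f(0)(1-\|\cdot\|_B)_+^N$ satisfies
\[
\int_0^\infty r^kf(r\zeta)\dd r=\int_0^\infty r^kf_B(r\zeta)\dd r\qquad\text{for all }\zeta\ne0.
\]
On each ray $f^{1/N}$ is concave on its support, $f_B^{1/N}$ is affine on its support, and they agree at $0$. So $f-f_B$ is first nonnegative and then nonpositive along the ray. Integration in polar coordinates gives
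\[
w:=\int f_B\le1,\qquad m=\int\zeta f_B(\zeta)\dd\zeta,\qquad I+mm^T\preceq\int\zeta\zeta^Tf_B(\zeta)\dd\zeta,
\]
where $\preceq$ is the order of symmetric matrices. Moreover $w=f(0)\vol_k(B)/\binom dk$.

Let $\xi$ be uniform on $B$, and put $a=\E\xi$, $\Sigma=\E\xi\xi^T$ and $\nu=a^T\Sigma^{-1}a$. The function $f_B/w$ is the density of $\xi$ multiplied by an independent $\mathrm{Beta}(k+1,N)$ variable. The first two moments of this variable are
\[
\gamma_1=\frac{k+1}{d+1},\qquad\gamma_2=\frac{(k+1)(k+2)}{(d+1)(d+2)}.
\]
Hence $m=w\gamma_1a$ and $I+mm^T\preceq w\gamma_2\Sigma$. Invert the last inequality and evaluate it at $m$ to get
\begin{equation}\label{eq:nu}
w\nu\le\nu_t:=\frac{\gamma_2}{\gamma_1^2}\cdot\frac{t^2}{1+t^2}.
\end{equation}
Taking determinants instead gives $1+t^2\le(w\gamma_2)^k\det\Sigma$. The simplex inequality \cite[Theorem~1.1]{O26} states that
\[
(1-\nu)\det\Sigma=\det\cov(\xi)\le\frac{(k!)^2}{(k+1)^{k+1}(k+2)^k}\vol_k(B)^2,
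\]
with equality for simplices. Since $(1+t^2)(1-\nu_t)=1-\frac{(d-k)t^2}{(k+1)(d+2)}$, these estimates combine to
\begin{equation}\label{eq:last}
f(0)^2\le M_{d,k}(t)^2\cdot w^{k+2}\,\frac{1-\nu_t}{1-\nu}.
\end{equation}
If $f=f_B$ and $B$ is a simplex, then $w=1$, $\nu=\nu_t$ and $f(0)=M_{d,k}(t)$, as claimed in Section~\ref{sec:sharp}.

If $\nu\le\nu_t$, we are done. Let $\nu>\nu_t$ and put $\chi(x)=x^{k+2}(1-x)$. By \eqref{eq:nu} and \eqref{eq:last}, it is enough to show that $\chi(\nu_t)\le\chi(\nu)$. A convex body in $\R^k$ with identity covariance lies within distance $\sqrt{k(k+2)}$ of its barycenter \cite[Theorem~4.1]{KLS95}. As $0\in B$, this gives $\nu/(1-\nu)\le k(k+2)$, that is,
\[
\nu\le\bar\nu:=\frac{k(k+2)}{(k+1)^2}.
\]
The function $\chi$ increases up to $\frac{k+2}{k+3}$ and then decreases. It therefore suffices to find $\nu^*\in[\nu_t,\frac{k+2}{k+3}]$ with $\chi(\nu^*)\le\chi(\bar\nu)$.

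Take $y=(k+2)/2$ if $t\le1$, and $y=3\log(k+1)$ otherwise. By \eqref{eq:up} we have $y\le(k+2)/(1+t^2)$. Since $\gamma_2/\gamma_1^2\le\frac{k+2}{k+1}$, the number $\nu^*=\frac{k+2-y}{k+1}$ lies in the required interval. The inequality $\chi(\nu^*)\le\chi(\bar\nu)$ becomes
\[
(k+1)(y-1)\Big(\frac{k+1}k\Big(1-\frac y{k+2}\Big)\Big)^{k+2}\le1.
\]
For $t\le1$ it reads $\frac{k(k+1)}2\le(\frac{2k}{k+1})^{k+2}$. This is checked directly for $k=1,2$, and follows from $\frac{k(k+1)}2\le(\frac32)^{k+2}$ for $k\ge3$. For $t>1$, condition \eqref{eq:up} forces $k\ge15$, and the left side is at most
\[
(k+1)(y-1)e^{1+2/k-y}\le\frac{4k}{(k+1)^2}\le1.
\]
This completes the proof.\qed

\end{document}
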